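# The Minimax Risk of One-Pass Markov Subsampling for Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov subsampler reads $n$ observations once and remembers only the time and a subsequence of at most $k$ of them. We determine how accurately it can estimate a $d$-dimensional regression vector in the unit ball. We assume an isotropic design with bounded fourth moments and a known regular noise density with Fisher information $J$. The noise is centered with a finite moment of order $3/2$, so its variance may be infinite. When $n/d$ and $k/(d+\ln\ln(n/d))$ tend to infinity, with no other restriction on $d$, the minimax squared error is

$$(1+o(1))\,\frac{d}{Jn}\,\max\left\{1,\ \frac{d\ln\ln(n/d)}{2k}\right\}.$$

The lower bound covers every selection rule and every estimator. The upper bound is attained by unweighted least squares on the final subsample. As $n/d\to\infty$, the sharp threshold for full-data efficiency is $k=\ln\ln(n/d)/\ln(1+2/d)$. In fixed dimension, the efficiency rises to one in $d$ discrete steps.

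## 1 Introduction

Data sets are often too large to be stored or fitted in full, and a common remedy is to fit the model on a small subsample. For linear regression with $d$ covariates, a uniform subsample of size $k$ typically gives squared error of order $d/k$. Informative subsampling tries to do better by favoring observations with large leverage (Ma, Mahoney, and Yu 2015), gradient (Zhu 2016) or influence (Ting and Brochu 2018). Gong, Xi, and Xu (2020) took a different route. Their gradient-based Markov subsampling (GMS) compares each candidate with the last accepted observation, prefers small gradients, and ends with unweighted least squares. They state a squared error bound of order $d\log(d)/k$ and compare it with the minimax rate for $k$ independent observations.

That benchmark is not a lower bound for Markov subsampling, because discarded observations can influence which ones remain. This leaves two basic questions. What is the best accuracy of any such procedure? How many observations must it keep in order to lose nothing?

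The closest earlier work is by Immorlica et al. (2024), who introduced online algorithms whose only state is a subsample. For regression with Gaussian noise, they reach squared error $\epsilon$ with $O(d^2\log d\,\log(d/\epsilon))$ points. Their algorithms meet the additional requirement that all retained points be recent, and their lower bound depends on it. A separate literature measures memory in bits (Berg, Ordentlich, and Shayevitz 2024). It includes the coin problem (Braverman, Garg, and Woodruff 2020; Braverman, Garg, and Zamir 2021) and minimax rates for Gaussian means (Wu, Wang, and Deng 2026). Those lower bounds do not apply here, since one retained observation has infinitely many possible values.

In this paper, we answer both questions for one pass of known length, under Assumption 1 below. The answers have sharp leading constants and are uniform in the dimension. For large $d$ and $n/d$, about $\frac d2\ln\ln(n/d)$ retained observations are necessary and sufficient to reach the Cramér–Rao risk of the entire data set. Least squares on the subsample attains this risk even under Student $t(2)$ noise, which has infinite variance.

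Our construction runs a stochastic approximation (Robbins and Monro 1951) through the choice of retained points, an idea due to Immorlica et al. (2024). It ends with a small-residual selection in the spirit of GMS. Its new component is a gradient counter whose scales grow doubly exponentially, in contrast with the geometric scales of classical buffer hierarchies (Munro and Paterson 1980; Rousseeuw and Bassett 1990). The lower bound sorts retained points by age, as in the chronogram method (Fredman and Saks 1989), and then couples the sampler with a Gaussian vector. The coupling draws on ideas from feedback coding (Horstein 1963) and martingale variation (De Meyer 1998).

Section 2 defines the problem. Section 3 constructs the subsampler. Section 4 proves the upper and lower bounds, and Section 5 concludes.

## 2 Notations and Preliminaries

We observe independent copies $\mathbf z_1,\dots,\mathbf z_n$ of $\mathbf z=(\mathbf x,y)$, where

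$$y=\mathbf x^\top\boldsymbol\beta^*+\varepsilon,\qquad \boldsymbol\beta^*\in\mathbb R^d,\quad\|\boldsymbol\beta^*\|\le1 .$$

Here $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

**Assumption 1** *The design satisfies $\mathbb E\mathbf x\mathbf x^\top=\mathbf I$ and $\mathbb E\langle\mathbf u,\mathbf x\rangle^4\le K^4$ for all unit vectors $\mathbf u$. The noise is independent of $\mathbf x$, with $\mathbb E\varepsilon=0$ and $\mathbb E|\varepsilon|^{3/2}<\infty$. It has a known, positive, absolutely continuous density $f$, and $\varphi=-f'/f$ satisfies $\mathbb E\varphi(\varepsilon)^4<\infty$.*

Put $J=\mathbb E\varphi(\varepsilon)^2$. Gaussian, Laplace and $t(2)$ noise all qualify. The assumption implies that $\mathbb E\|\mathbf x\|^4\le K^4d^2$, that $\int|f'|<\infty$, and that $f$ is bounded.

**Definition 1** *(Markov subsampler) A Markov subsampler with budget $k$ starts from the empty sequence $S_0$. At time $t$, it chooses a subsequence $S_t$ of $(S_{t-1},\mathbf z_t)$ of length at most $k$, kept in order of arrival. The choice is a measurable function of $t$, $S_{t-1}$, $\mathbf z_t$ and a fresh random seed $\omega_t$. This function may depend on $n$, $k$ and the laws of $\mathbf x$ and $\varepsilon$.*

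GMS, run on a fixed number of fresh candidates, is an example. It retains its pilot sample and its most recently accepted points.

**Definition 2** *(Minimax risk) Let*

$$\mathcal R=\inf\ \sup_{\|\boldsymbol\beta^*\|\le1}\mathbb E\|\hat{\boldsymbol\beta}(S_n)-\boldsymbol\beta^*\|^2,$$

*where the infimum is over all subsamplers with budget $k$ and all estimators. Define $\mathcal R_{LS}\ge\mathcal R$ in the same way, with $\hat{\boldsymbol\beta}$ restricted to the minimum-norm unweighted least squares fit on $S_n$.*

Throughout, we write

$$\nu=\frac nd,\qquad \ell=\ln\ln\nu,\qquad \kappa_r=\frac{\ell}{\ln(1+2/r)}\quad(r=1,2,\dots).$$

The inequalities $2x/(2+x)\le\ln(1+x)\le x$ give

$$r\ell/2\le\kappa_r\le(r+1)\ell/2\le r\ell. \tag{1}$$

Constants $c,C>0$ depend only on $K$, $f$ and the function $\psi$ fixed below. All $o(\cdot)$ terms are uniform in $d$, $r$, $\boldsymbol\beta^*$ and the design law. We use the fact that a ball of radius $t\sqrt r$ in $\mathbb R^r$ has volume at most $(\sqrt{2\pi e}\,t)^r$.

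## 3 Gradient-Carrying Markov Subsampling

In the construction and its analysis, $\nu\to\infty$ and $k/d\to\infty$. We track $r$ gradient coordinates at a time, where $d/\ell\le r\le d$. Set

$$\lambda=\min\{\ell,(\ln(k/d))^{1/4}\},\qquad B=\lceil de^{2\lambda^3}\rceil .$$

Then $\lambda\to\infty$ and $B=o(k)$. Fix a function $\psi$ with $\psi,\psi',\psi''$ bounded, $\mathbb E\psi(\varepsilon)=0$ and $\mathbb E\psi'(\varepsilon)=1$. Put $v_\psi=\mathbb E\psi(\varepsilon)^2$.

### Storing words by selection

Write $y=\bar y+n^{-10}u$ with $\bar y\in n^{-10}\mathbb Z$ and $u\in[0,1)$. Averaging the conditional density of $y$ over each grid cell changes it by at most $n^{-10}\int|f'|$ in $L_1$. Hence, at a total variation cost $O(n^{-9})$ for the whole stream, we may treat $u$ as uniform and independent of $(\mathbf x,\bar y)$. We do so from now on.

A *register* has an alphabet of $q$ letters, a word length $D$ and a letter probability $p$. Each letter of each register is assigned its own subinterval of $[0,1)$, of length $p$. An observation *carries* the letter whose interval contains $u$, and is *raw* if it carries none. The content of a register is the word spelled by the first $D$ retained observations carrying its letters. If there are fewer, the register is empty.

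We can write a new word from any distribution determined by the rest of the subsample. Accept a candidate carrying letter $a$ with the conditional probability that the next letter is $a$, given the new letters accepted so far. Reject all other candidates. Each step then accepts with probability $p$, whatever the prefix. The finished word therefore has the required law and is independent of the acceptance times. Writing takes $D/p$ steps on average and uses $D$ extra places until the old word is deleted.

One register, the *notebook*, has $q=\lceil\nu^{0.01}\rceil$, $D=1100d$ and $p=\nu^{-0.02}$. It holds a subset of the coordinates and two points of a fixed $\nu^{-5}$-net of the ball of radius $3$. These fit because $2^d(7\nu^5)^{2d}\le\nu^{11d}\le q^D$. Vectors are rounded to the net when stored. The notebook is rewritten during a *window* of $\lceil d\nu^{0.03}\rceil$ steps. At the end of the window, everything except the new word is deleted.

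### The gradient counter

The notebook is too slow to record every gradient. A faster device sums a function $\mathbf g(\mathbf x,\bar y)\in\mathbb R^r$, with $\|\mathbf g\|\le C\sqrt B$, over raw observations. Define

$$h=\lceil r/\lambda\rceil,\quad \varrho=1+2h/r,\quad L=\lceil\ell/\ln\varrho\rceil,\quad\lambda_j=2^j\lambda,$$

$$w_0=\tfrac12\ln(B/h),\quad w_j=\varrho(w_{j-1}-2\ln\lambda_j),\quad R_j=\sqrt h\,e^{w_j},\quad\Delta_j=R_{j-1}/\lambda_j. \tag{2}$$

In particular, $R_0^2=B$. The counter has levels $0,\dots,L$, all initially empty.

Level $0$ holds raw observations, and its value $\mathbf v_0$ is their sum of $\mathbf g$. Level $j\ge1$ is a register with word length $h$ and

$$q_j=\lceil R_{j-1}^2/(h\lambda_j^4)\rceil,\qquad p_j=1/(\lambda_jq_j).$$

Its word encodes a value $\mathbf v_j\in\Delta_j\mathbb Z^r$ with $\|\mathbf v_j\|\le2R_j\sqrt r$. An empty level has value zero. The letters of all registers have total probability at most $1/\lambda+2\nu^{-0.01}$, so an observation is raw with probability $1-o(1)$.

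Level $j$ is *full* if $\|\mathbf v_j\|>R_j\sqrt r$. Level $0$ is also full if it holds $B$ observations.

**Algorithm 1** Gradient counter

**Input:** the next $n_1=\lceil d\nu^{0.04}\rceil$ candidates. For each candidate, apply the relevant rule.

1. If no level is full, accept the candidate if and only if it is raw.
2. If level $j-1$ is full and $j\le L$, continue writing a new word at level $j$. Its law is that of $\mathbf v_{j-1}+\mathbf v_j$, with each coordinate rounded randomly and without bias to a neighboring point of $\Delta_j\mathbb Z$. On completion, delete level $j-1$ and the old word of level $j$.
3. If level $L$ is full, reject the candidate.

**Output:** $\mathbf V=\mathbf v_0+\dots+\mathbf v_L$, ignoring any unfinished word.

By induction, at most one level is full at a time, and all levels below it are empty.

### The subsampler

The procedure has three stages, whose boundaries depend only on $t$.

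- **Pilot estimation.** Let $\boldsymbol\zeta=\mathbf x\,1\{\|\mathbf x\|\le\nu^{1/32}\sqrt d\}\,\mathrm{clip}(\bar y)$, where clip projects onto $[-\nu^{1/8},\nu^{1/8}]$. Put $n_0=d\lceil\sqrt\nu\rceil$. In one window, collect $d$ raw observations. In the next, add their sum of $\boldsymbol\zeta/n_0$ to a running total in the notebook. After $\lceil\sqrt\nu\rceil$ repetitions, call the total $\mathbf b_1$.

- **Gradient accumulation.** At the start of round $s=2,3,\dots$, the notebook holds $\mathbf b_1$, $\mathbf b_{s-1}$ and a fresh uniformly random set of $r$ coordinates, with projection $\mathbf P$. Run Algorithm 1 with
$$\mathbf g=\mathbf P\tilde{\mathbf x}\,\psi(\bar y-\mathbf x^\top\mathbf b_{s-1}),\qquad\tilde{\mathbf x}=\mathbf x\,1\{\|\mathbf x\|\le R_0\}.$$
In one further window, store as $\mathbf b_s$ the projection of $\mathbf b_{s-1}+\frac{d}{srn_1}\mathbf V$ onto the ball of radius $\nu^{-1/20}$ around $\mathbf b_1$. Run as many rounds as fit before the last stage, and call the last iterate $\mathbf b$.

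- **Small-residual selection.** In the last $\lceil d\nu^{0.9}\rceil$ steps, collect raw observations with $|\bar y-\mathbf x^\top\mathbf b|\le\nu^{-2/3}$ in batches of $C_0d$. Keep the first batch whose design matrix satisfies $\mathbf X^\top\mathbf X\succeq c_0d\,\mathbf I$, and discard the others. The constants $c_0,C_0$ are chosen in the proof of Theorem 1. At time $n$, delete the notebook.

If a window ends before its task is complete, or a vector to be stored has norm above $3$, the rule may continue arbitrarily within its budget. In all cases, the final subsample is discarded if its least squares fit has norm above $2$. Thus $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le3$ always.

**Remark 1** *Heuristically, tracking a sum of $T$ gradients in $r$ coordinates takes $\frac r2\ln T$ nats. An observation for which we can wait $T$ steps carries $\ln T$ nats. Each further observation thus multiplies the attainable $\ln T$ by $1+2/r$, which explains $\kappa_r$.*

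## 4 Theoretical Assessment

Assumption 1 is in force throughout. We begin with three known tools.

**Lemma 1** *(Pinelis 1994) If $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_N$ are independent centered Euclidean vectors of norm at most $b$, then*

$$\mathbb P\Big(\max_{j\le N}\Big\|\sum_{i\le j}\boldsymbol\zeta_i\Big\|\ge t\Big)\le2e^{-t^2/(2Nb^2)}.$$

**Lemma 2** *(Oliveira 2016) For every $A$ there is an integer $C_A$ with the following property. Let $\mathbf x\in\mathbb R^d$ have second moment matrix $\boldsymbol\Sigma$, with $\mathbb E\langle\mathbf u,\mathbf x\rangle^4\le A(\mathbf u^\top\boldsymbol\Sigma\mathbf u)^2$ for all $\mathbf u$. Then the empirical second moment matrix of $C_Ad$ independent copies dominates $\boldsymbol\Sigma/2$ with probability at least $1/2$.*

**Lemma 3** *(van Trees; see Gill and Levit 1995) If an estimator has worst-case risk $R<\infty$, then for some $\|\boldsymbol\beta^*\|\le1$,*

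$$\mathbb E\Big\langle\hat{\boldsymbol\beta}-\boldsymbol\beta^*,\sum_{t=1}^n\mathbf x_t\varphi(\varepsilon_t)\Big\rangle\ge d-\pi d\sqrt R .$$

PROOF. Use the prior density $p(\boldsymbol\beta)\propto\prod_i\cos^2(\pi\sqrt d\,\beta_i/2)$ on $[-d^{-1/2},d^{-1/2}]^d$, for which $\mathbb E\|\nabla\ln p\|^2=\pi^2d^2$. Under the joint law, integration by parts gives $d=\mathbb E\langle\hat{\boldsymbol\beta}-\boldsymbol\beta,\nabla\ln p+\sum_t\mathbf x_t\varphi(\varepsilon_t)\rangle$. Apply Cauchy–Schwarz to the prior term. ■

### Upper bound

**Lemma 4** *For large $\nu$ and $k/d$, every value produced by Algorithm 1 fits in its register, and*

$$R_L^2\ge h\nu^2,\qquad h/p_j\le2R_{j-1}^2/\lambda_j^3 .$$

*The subsampler retains at most $(1+o(1))\kappa_r+o(k)$ observations.*

PROOF. Since $r/\lambda\le h\le r\le d$, we have $w_0\ge\lambda^3$ and $1+2/\lambda\le\varrho\le3$. Solving (2) gives

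$$w_j=\varrho^j\Big(w_0-2\sum_{i=1}^j\varrho^{1-i}\ln\lambda_i\Big)\ge\varrho^j\lambda^3/2,$$

because the sum is $O(\lambda^2)$. In particular, $w_L\ge e^\ell=\ln\nu$. Using $\varrho^{j-1}\ge1+2(j-1)/\lambda$, we also get

$$w_j-w_{j-1}\ge\lambda^2\varrho^{j-1}-6\ln\lambda_j\ge\ln\lambda .$$

Thus $R_j\ge\lambda R_{j-1}$. When level $j-1$ is full, we have inductively $\|\mathbf v_{j-1}\|\le CR_{j-1}\sqrt r$ and $\|\mathbf v_j\|\le R_j\sqrt r$. Their rounded sum therefore has norm at most $2R_j\sqrt r$. By comparing volumes and using (2), the number of such grid points is at most

$$\Big(\frac{13R_j}{\Delta_j}\Big)^r\le\Big(\frac{\lambda_j^2R_j}{R_{j-1}}\Big)^r=\Big(\frac{R_{j-1}^2}{h\lambda_j^4}\Big)^h\le q_j^h .$$

This also shows that $R_{j-1}^2/(h\lambda_j^4)\ge1$, which gives the bound on $h/p_j$.

At most $hL+B+O(d)\le h\ell/\ln\varrho+o(k)$ observations are retained. If $h=1$, the leading term is $\kappa_r$. Otherwise $h/r\le2/\lambda$, and it is $(1+o(1))r\ell/2\le(1+o(1))\kappa_r$. ■

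**Lemma 5** *Let $\boldsymbol\mu=\mathbb E\mathbf g$ and $\sigma^2=\mathbb E\|\mathbf g\|^2$. If $\sigma^2\le Cr$ and $n_1\|\boldsymbol\mu\|^2=o(r)$, then for some $\theta\in[1-o(1),1]$,*

$$\mathbb E\mathbf V=\theta n_1\boldsymbol\mu,\qquad\mathbb E\|\mathbf V\|^2\le n_1(\sigma^2+o(r)).$$

PROOF. Words are independent of their acceptance times, so we may regard each word as drawn when it is completed. After $t$ steps, let $\mathbf V_t$ be the total value and $N_t$ the number of raw observations accepted. Then $\mathbf W_t=\mathbf V_t-N_t\boldsymbol\mu$ is a bounded martingale. Put $Q=\mathbb E\|\mathbf W_{n_1}\|^2$, and let $U_j$ count the times that level $j$ becomes full. Adding the variances of the gradients and of the roundings gives

$$Q\le n_1\sigma^2+r\sum_{j=1}^L\Delta_j^2\,\mathbb EU_{j-1}. \tag{3}$$

Fix $j$. Start an interval when levels $0,\dots,j$ are empty and no level is full. End it when level $j$ next becomes full, and then repeat. Higher levels do not change during such an interval, and lower levels are empty at its end. Hence $\mathbf V_t$ changes by exactly the final value of $\mathbf v_j$.

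This change has squared norm above $rR_j^2$, except in at most $n_1/B$ intervals when $j=0$. The intervals are disjoint and delimited by stopping times, so the squared increments of $\mathbf W_t$ over them have total expectation at most $Q$. Therefore

$$rR_j^2\,\mathbb EU_j\le rn_1+2Q+2n_1^2\|\boldsymbol\mu\|^2\le2rn_1+2Q .$$

Substituting in (3) yields $Q\le n_1\sigma^2+\lambda^{-2}(rn_1+Q)$. Consequently,

$$Q\le n_1(\sigma^2+o(r)),\qquad\mathbb EU_j\le Cn_1/R_j^2 .$$

By Lemma 4 and $d/h\le\ell^2$, the expected number of steps begun with a full level is at most

$$\sum_{j=1}^L\frac h{p_j}\mathbb EU_{j-1}+n_1\mathbb EU_L\le Cn_1\Big(\lambda^{-3}+\frac{n_1}{h\nu^2}\Big)=o(n_1).$$

Thus $\theta=\mathbb EN_{n_1}/n_1=1-o(1)$ and $\mathbb E\mathbf V=\theta n_1\boldsymbol\mu$. Finally, $\mathbb E\|\mathbf V\|^2\le(\sqrt Q+n_1\|\boldsymbol\mu\|)^2$, which gives the second claim. ■

**Theorem 1** *Under Assumption 1, for every $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta,K,f$, such that the following holds. If $n\ge C_\eta d$, $k\ge C_\eta d$, and $r\in\{1,\dots,d\}$ satisfies $k\ge(1+\eta)\kappa_r$, then*

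$$\mathcal R_{LS}\le(1+\eta)\frac{d^2}{rJn}.$$

PROOF. We may assume $r\ge d/\ell$. Otherwise replace $r$ by $\lceil d/\ell\rceil$, for which (1) gives $\kappa_r\le2d$. By Lemma 4, the subsampler respects the budget.

Take a smooth compactly supported $\psi_0$ close to $\varphi$ in $L_2(f)$, and set $\psi=(\psi_0-\mathbb E\psi_0)/\mathbb E\psi_0'$. Since $\mathbb E\psi_0'=\mathbb E\psi_0\varphi$, we can arrange $v_\psi\le(1+\eta/2)/J$.

There are $O(\nu)$ windows. By Chernoff's bound, each fails to complete its task with probability at most $\exp(-c\nu^{0.01})$. The loss is bounded, so these failures and the total variation cost contribute $o(1/\nu)$ to the risk. We therefore analyze the process in which every task is completed.

*Pilot.* For a unit vector $\mathbf u$, the moment assumptions give

$$|\langle\mathbf u,\mathbb E\boldsymbol\zeta-\boldsymbol\beta^*\rangle|\le K^2\,\mathbb P(\|\mathbf x\|>\nu^{1/32}\sqrt d)^{1/2}+\nu^{-1/16}\,\mathbb E|\langle\mathbf u,\mathbf x\rangle||y|^{3/2}+n^{-10}\le C\nu^{-1/16}.$$

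Apply Lemma 1 with $b=2\sqrt d\,\nu^{5/32}$ and $t=n_0\nu^{-1/16}$. Except with probability $2\exp(-\nu^{1/16}/8)$, all running totals have norm at most $2$, and $\|\mathbf b_1-\boldsymbol\beta^*\|\le\nu^{-1/20}$. Condition on such a pilot. All errors $\mathbf e_s=\mathbf b_s-\boldsymbol\beta^*$ then have norm at most $3\nu^{-1/20}$, and the projection step cannot increase the error.

*Accumulation.* Condition on $\mathbf e=\mathbf e_{s-1}$, and put $\mathbf g_0=\tilde{\mathbf x}\,\psi(\bar y-\mathbf x^\top\mathbf b_{s-1})$. We have $\|\mathbf I-\mathbb E\tilde{\mathbf x}\mathbf x^\top\|\le K^2\sqrt{d/B}=o(1)$. Taylor's formula and the fourth moment bound now give

$$\|\mathbb E\mathbf g_0+\mathbf e\|\le o(1)\|\mathbf e\|+Cn^{-10},\qquad\mathbb E\|\mathbf g_0\|^2\le d(v_\psi+o(1)).$$

For every $\mathbf P$, we have $\mathbb E\|\mathbf P\mathbf g_0\|^2\le Cr$ and $n_1\|\mathbf P\mathbb E\mathbf g_0\|^2\le Cd\nu^{-0.06}=o(r)$. So Lemma 5 applies given $\mathbf P$. Average over $\mathbf P$, using $\mathbb E\|\mathbf P\mathbf v\|^2=\frac rd\|\mathbf v\|^2$ and Cauchy–Schwarz, to obtain

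$$\frac d{rn_1}\mathbb E\langle\mathbf e,\mathbf V\rangle\le-(1-o(1))\|\mathbf e\|^2+Cn^{-10},\qquad\mathbb E\|\mathbf V\|^2\le rn_1(v_\psi+o(1)).$$

Hence, for some $0\le\gamma=o(1)$ and all rounds $s\ge2$,

$$\mathbb E\|\mathbf e_s\|^2\le\Big(1-\frac{2-\gamma}s\Big)\mathbb E\|\mathbf e_{s-1}\|^2+\frac\Omega{s^2},\qquad\Omega=\frac{(v_\psi+o(1))d^2}{rn_1}.$$

The $O(\nu^{-5})$ rounding errors are absorbed here because $s\le\nu$ and $\Omega\ge c\nu^{-0.04}$. Also $\|\mathbf e_1\|^2\le\Omega$, so induction gives $\mathbb E\|\mathbf e_s\|^2\le\Omega/((1-\gamma)s)$. There are $(1-o(1))n/n_1$ rounds, and so

$$\mathbb E\|\mathbf b-\boldsymbol\beta^*\|^2\le(v_\psi+o(1))\frac{d^2}{rn}. \tag{4}$$

*Selection.* Condition on $\mathbf b$. A raw candidate with covariate $\mathbf x$ passes the residual test with probability $\nu^{-2/3}w(\mathbf x)$. Since $f$ is bounded, continuous and positive, $w\le C$ everywhere and $w\ge c$ on $\{|\mathbf x^\top(\mathbf b-\boldsymbol\beta^*)|\le1\}$. This event has probability $1-o(1)$. The passing covariates thus have directional fourth moments at most $C$ and, by Cauchy–Schwarz, second moment matrix at least $c\mathbf I$.

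Lemma 2 provides $c_0,C_0$ for which each batch succeeds, independently, with probability at least $1/2$. Except with probability $C\exp(-c\nu^{1/5})$, at least $d\nu^{1/5}$ candidates pass and some batch succeeds. For that batch,

$$\|\hat{\boldsymbol\beta}-\mathbf b\|\le\|\mathbf y-\mathbf X\mathbf b\|/\sqrt{c_0d}\le C\nu^{-2/3}.$$

In particular, $\|\hat{\boldsymbol\beta}\|\le2$. Since $d^2/(rn)\ge1/\nu$, this error and all the failure probabilities are negligible in (4). ■

### Lower bound

Let $I_t$ be the set of indices retained at time $t$, and let $Y_t=(I_t,S_t)$. This is a Markov chain. The *age* of an index $i\le t$ is $a_i=\lceil(t-i+1)/k\rceil$. Given an integer $m\ge1$ and $\Gamma\ge1$, call $I_t$ *$T$-light* if

$$\prod_{i\in I_t:\ a_i\le T}a_i\le(2T/\Gamma)^{m/2}.$$

**Lemma 6** *Suppose that*

$$(1+2/m)^k\ln\Gamma\le\ln(n/k). \tag{5}$$

*Then every $I_t$ is $T$-light for some $T\in\{1,2,4,\dots\}$ with $T\le n/k$.*

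PROOF. Sort the ages as $a_{(1)}\le a_{(2)}\le\cdots$ and put $\theta_j=\Gamma\prod_{i\le j}a_{(i)}^{2/m}$. Take the first $j\ge0$ such that $j=|I_t|$ or $a_{(j+1)}>\theta_j$. For $i<j$ we have $\theta_{i+1}\le\theta_i^{1+2/m}$, so $\theta_j\le n/k$ by (5). Let $T$ be the power of two in $(\theta_j/2,\theta_j]$. The ages not exceeding $T$ have product at most $(\theta_j/\Gamma)^{m/2}\le(2T/\Gamma)^{m/2}$. ■

The next lemma is the main step. It shows that a sampler satisfying (5) can follow the score in essentially only $m-1$ directions at a time. Fix $\boldsymbol\beta^*$ and put $\mathbf s_t=\mathbf x_t\varphi(\varepsilon_t)/\sqrt J$. These vectors are centered and isotropic. They satisfy $\mathbb E\langle\mathbf u,\mathbf s_t\rangle^4\le K_1^4$ for unit $\mathbf u$, where $K_1\ge1$ depends only on $K$ and $f$.

**Lemma 7** *Let $1\le m\le d\le k\le n$, $\Lambda\ge1$ and $H=1+\ln(n/k)$. Suppose that (5) holds with $\Gamma=32\Lambda^{12}(4eH)^{2k/m}$. Then every bounded $\mathbf F=\mathbf F(Y_n)\in\mathbb R^d$ with $\mathbb E\|\mathbf F\|^2\le n$ satisfies*

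$$\frac1n\mathbb E\Big\langle\mathbf F,\sum_{t=1}^n\mathbf s_t\Big\rangle\le\sqrt{m-1}+\frac{15K_1^2Hd}{\Lambda\sqrt m}.$$

PROOF. By the Markov property, $\mathbf M_t=\mathbb E[\mathbf F\mid Y_t]$ is a martingale. Its increment $\boldsymbol\xi_t=\mathbf M_{t+1}-\mathbf M_t$ is a function of $Y_t$ and the fresh input $(\mathbf z_{t+1},\omega_{t+1})$. Let $\mathbb E_t$ denote integration over this input under its original law. Define the following functions of $Y_t$:

$$\mathbf A_t=\mathbb E_t\boldsymbol\xi_t\mathbf s_{t+1}^\top,\qquad\boldsymbol\Sigma_t=\mathbb E_t\boldsymbol\xi_t\boldsymbol\xi_t^\top,\qquad\alpha_t(\mathbf v)=\mathbb E_t|\langle\boldsymbol\xi_t,\mathbf v\rangle| .$$

Then $\alpha_t$ is a seminorm, $\mathbf A_t\mathbf A_t^\top\preceq\boldsymbol\Sigma_t$, and

$$\mathbb E\Big\langle\mathbf F,\sum_{t=1}^n\mathbf s_t\Big\rangle=\sum_{t=0}^{n-1}\mathbb E\operatorname{tr}\mathbf A_t,\qquad\sum_{t=0}^{n-1}\mathbb E\operatorname{tr}\boldsymbol\Sigma_t\le n. \tag{6}$$

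*Step 1: isolating the $m$-th direction.* Hölder's inequality with exponents $4/3$ and $4$, followed by interpolation between $L_1$ and $L_2$, gives

$$\|\mathbf A_t^\top\mathbf v\|^2\le K_1^2\alpha_t(\mathbf v)\sqrt{\mathbf v^\top\boldsymbol\Sigma_t\mathbf v}\le K_1^4\Lambda^2\alpha_t(\mathbf v)^2+\Lambda^{-2}\mathbf v^\top\boldsymbol\Sigma_t\mathbf v .$$

Define $\tau_t\ge0$ by letting $K_1^4\Lambda^2\tau_t^2$ be the positive part of the $m$-th largest eigenvalue of $\mathbf A_t\mathbf A_t^\top-\Lambda^{-2}\boldsymbol\Sigma_t$. Let $\mathcal V_t$ be the span of the first $m$ eigenvectors. Then

$$\alpha_t(\mathbf v)\ge\tau_t\|\mathbf v\|\ \text{ on }\mathcal V_t,\qquad m\tau_t^2\le\operatorname{tr}\boldsymbol\Sigma_t. \tag{7}$$

The second inequality follows from the first and $\alpha_t(\mathbf v)^2\le\mathbf v^\top\boldsymbol\Sigma_t\mathbf v$.

Let $\boldsymbol\Pi$ project onto the first $m-1$ eigenvectors. We have $\|(\mathbf I-\boldsymbol\Pi)\mathbf A_t\|_F^2\le\Lambda^{-2}\operatorname{tr}\boldsymbol\Sigma_t+dK_1^4\Lambda^2\tau_t^2$. Since $\operatorname{tr}\mathbf A_t\le\sqrt{m-1}\|\mathbf A_t\|_F+\sqrt d\|(\mathbf I-\boldsymbol\Pi)\mathbf A_t\|_F$, it follows that

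$$\operatorname{tr}\mathbf A_t\le\big(\sqrt{m-1}+\sqrt d/\Lambda\big)\sqrt{\operatorname{tr}\boldsymbol\Sigma_t}+K_1^2\Lambda d\,\tau_t. \tag{8}$$

It remains to bound the average of $\tau_t$.

*Step 2: a coupling that preserves the law of each state.* Fix a power of two $T\le n/k$ and a block of times $t_0\le t<t_1$ with $t_1-t_0\le kT$. In Steps 2 and 3, everything is conditional on a fixed value of $Y_{t_0}$.

We build a new law $\tilde{\mathbb P}$ inductively, starting from $\mathbf G\sim\mathbf N(0,\mathbf I_d)$. Let $\pi_t(\cdot\mid Y_t)$ be the conditional law of $\mathbf G$ given $Y_t$ under $\tilde{\mathbb P}$. Given $\mathbf G$ and the past, draw the next input with density $1+\chi_t$ relative to its original law, where

$$\chi_t=\frac12\int\Big(\operatorname{sgn}\langle\boldsymbol\xi_t,\mathbf G-\mathbf g'\rangle-\mathbb E_t\operatorname{sgn}\langle\boldsymbol\xi_t,\mathbf G-\mathbf g'\rangle\Big)\pi_t(d\mathbf g'\mid Y_t).$$

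This is a density because $|\chi_t|\le1$ and $\mathbb E_t\chi_t=0$. By antisymmetry, $\chi_t$ integrates to zero over $\mathbf G\sim\pi_t(\cdot\mid Y_t)$. Given $Y_t$ alone, the input therefore has its original law. By induction, each $Y_t$ has the same law under $\tilde{\mathbb P}$ as under $\mathbb P$.

Let $\mathbf G_t'$ be a conditionally independent copy of $\mathbf G$ given $Y_t$. Using $\mathbb E_t\boldsymbol\xi_t=0$ and then exchangeability,

$$\tilde{\mathbb E}\langle\boldsymbol\xi_t,\mathbf G\rangle=\tfrac12\tilde{\mathbb E}\,\mathbb E_t\big[\langle\boldsymbol\xi_t,\mathbf G\rangle\operatorname{sgn}\langle\boldsymbol\xi_t,\mathbf G-\mathbf G_t'\rangle\big]=\tfrac14\tilde{\mathbb E}\,\alpha_t(\mathbf G-\mathbf G_t').$$

Sum over the block and apply Cauchy–Schwarz. Since $Y_{t_1}$ has its original law,

$$\sum_{t=t_0}^{t_1-1}\tilde{\mathbb E}\,\alpha_t(\mathbf G-\mathbf G_t')\le4\sqrt d\,\big(\mathbb E\|\mathbf M_{t_1}-\mathbf M_{t_0}\|^2\big)^{1/2}. \tag{9}$$

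*Step 3: a light state cannot locate $\mathbf G$.* We first count the possible $T$-light values of $I_t$. There are at most $2^k$ choices for the part inherited from $I_{t_0}$. Every index in $(t_0,t]$ has age at most $T$, and the reciprocals of these ages sum to at most $kH$. With $X=(2T/\Gamma)^{m/2}$, the number of choices for the new part is at most

$$X\sum_{I\subseteq(t_0,t],\ |I|\le k}\ \prod_{i\in I}a_i^{-1}\le X\sum_{j\le k}\frac{(kH)^j}{j!}\le X(eH)^k .$$

Put $\delta=\Lambda^2/\sqrt T$ and consider the event

$$E_t=\{\alpha_t(\mathbf G-\mathbf G_t')<\delta\sqrt m\,\tau_t\}.$$

Suppose first that the state and $\mathbf G_t'$ are fixed and that $\mathbf G$ is standard Gaussian. Condition on its component orthogonal to $\mathcal V_t$. By (7) and the triangle inequality, $E_t$ confines the other component to a set of diameter at most $2\delta\sqrt m$. By the volume bound, its probability is at most $(2\sqrt e\,\delta)^m\le(4\delta)^m$.

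Now fix an index set $I$ with $|I|\le k$. Under $\tilde{\mathbb P}$, each input has conditional density at most $2$. By successive conditioning, given $\mathbf G$, the vector $(\mathbf z_i)_{i\in I,\,i>t_0}$ has density at most $2^k$ relative to its original product law. On $\{I_t=I\}$, the state is a fixed function of this vector, and $\mathbf G_t'$ is drawn from a kernel depending only on the state. Substitute this function for $Y_t$, drop the indicator of $\{I_t=I\}$, and pass to the product law, under which $\mathbf G$ is independent of the rest. This gives $\tilde{\mathbb P}(E_t,\ I_t=I)\le2^k(4\delta)^m$. Summing over $I$,

$$\tilde{\mathbb P}(E_t,\ I_t\text{ is }T\text{-light})\le(4eH)^kX(4\delta)^m=\Lambda^{-4m}\le\Lambda^{-4}.$$

Splitting according to $E_t$, and using (7) and Cauchy–Schwarz, we obtain

$$\sqrt m\,\mathbb E\big[\tau_t1\{I_t\text{ is }T\text{-light}\}\big]\le\delta^{-1}\tilde{\mathbb E}\,\alpha_t(\mathbf G-\mathbf G_t')+\Lambda^{-2}(\mathbb E\operatorname{tr}\boldsymbol\Sigma_t)^{1/2}. \tag{10}$$

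*Step 4: summation.* Divide $\{0,\dots,n-1\}$ into at most $2n/(kT)$ blocks as above. Combine (9) and (10) in each block, and average over its initial state. By (6) and Cauchy–Schwarz,

$$\sqrt m\sum_{t=0}^{n-1}\mathbb E\big[\tau_t1\{I_t\text{ is }T\text{-light}\}\big]\le\frac{4\sqrt d}\delta\sqrt{\frac{2n^2}{kT}}+\frac n{\Lambda^2}\le\frac{7n}{\Lambda^2},$$

where we used $d\le k$. There are at most $2H$ scales $T$, and by Lemma 6 they cover every state. Hence $\frac1n\sum_t\mathbb E\tau_t\le14H/(\Lambda^2\sqrt m)$. Averaging (8) and using (6) and $\sqrt d\le d/\sqrt m$ proves the lemma. ■

**Theorem 2** *Under Assumption 1, for every $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta,K,f$, such that the following holds when $n\ge C_\eta d$. For every budget, $\mathcal R\ge(1-\eta)d/(Jn)$. If $r\in\{0,\dots,d-1\}$ and $d\le k\le(1-\eta)\kappa_{r+1}$, then*

$$\mathcal R\ge(1-\eta)\frac{d^2}{(r+\eta)Jn}.$$

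PROOF. Consider any subsampler and estimator. Projecting onto the unit ball, we may assume that the estimator is bounded. Let $R$ be its worst-case risk, and take $\boldsymbol\beta^*$ from Lemma 3. Cauchy–Schwarz gives $d\le\sqrt R(\sqrt{Jnd}+\pi d)$, which proves the first claim.

For the second, put $m=r+1$ and $\Lambda=e^{2\ell}$. By (1), $d\le k\le m\ell\le d\ell$. Therefore

$$H\le2e^\ell,\qquad\ln\Gamma=O(\ell^2),\qquad(1+2/m)^k\le e^{(1-\eta)\ell},\qquad\ln(n/k)\ge e^\ell-\ln\ell .$$

So (5) holds for large $\nu$. Apply Lemma 7 to $\mathbf F=\sqrt{n/R}\,(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)$. Together with Lemma 3, it gives

$$d\le\sqrt{JnR}\,\Big(\sqrt r+30K_1^2\ell e^{-\ell}\sqrt m+\frac{\pi d}{\sqrt{Jn}}\Big).$$

Since $d/\sqrt n\le\sqrt{m\ell/\nu}$, the last two terms in the bracket are $o(\sqrt m)$. Thus $d^2\le JnR\,(r+o(r+1))$, as required. ■

**Remark 2** *The proof treats $(I_t,S_t)$ as the state. Theorem 2 therefore also holds when the sampler and the estimator know the arrival times of the retained observations.*

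The two theorems determine the minimax risk.

**Corollary 1** *Under Assumption 1 with $K,f$ fixed, suppose that $n/d\to\infty$ and $k/(d+\ell)\to\infty$. Then both $\mathcal R$ and $\mathcal R_{LS}$ equal*

$$(1+o(1))\,\frac d{Jn}\max\Big\{1,\frac{d\ln\ln(n/d)}{2k}\Big\}.$$

PROOF. Put $x=2k/\ell\to\infty$. By (1), Theorem 1 applies with $r=\min\{d,\lfloor x/(1+\eta)\rfloor-1\}$. Theorem 2 applies with $r=\lceil x/(1-\eta)\rceil$ if this is less than $d$. Otherwise use its first claim. As $\eta\to0$, both bounds approach $d^2/(Jn\min\{d,x\})$ in ratio. ■

**Corollary 2** *Let Assumption 1 hold with $K,f$ fixed, and let $n/d\to\infty$.*

*(a) Fix $\eta\in(0,1)$. If $k\ge(1+\eta)\kappa_d$, then $Jn\mathcal R_{LS}/d\to1$. If $k\le(1-\eta)\kappa_d$, then $\liminf Jn\mathcal R/d>1$.*

*(b) Let $d$ be fixed and $k/\ln\ln n\to a\in(0,\infty)$, where $2/(e^{1/a}-1)$ is not an integer. Then the efficiencies $d/(Jn\mathcal R)$ and $d/(Jn\mathcal R_{LS})$ both converge to*

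$$\min\Big\{1,\ \frac1d\Big\lfloor\frac2{e^{1/a}-1}\Big\rfloor\Big\}.$$

PROOF. Part (b) follows from Theorems 1 and 2, since $a>1/\ln(1+2/r)$ exactly when $r<2/(e^{1/a}-1)$. The first claim of (a) follows from Theorem 1 with $r=d$ and the first claim of Theorem 2.

For the second claim of (a), monotonicity lets us take $k=\lfloor(1-\eta)\kappa_d\rfloor$. Along a subsequence with $d$ constant, apply Theorem 2 with $r=d-1$ and a sufficiently small tolerance. Along a subsequence with $d\to\infty$, Corollary 1 gives the limit $1/(1-\eta)$. ■

## 5 Conclusion

We have determined the asymptotic minimax risk of one-pass Markov subsampling for regression with an isotropic design and a known regular noise density. For large $d$ and $n/d$, about $\frac12\ln\ln(n/d)$ retained observations per parameter are necessary and sufficient for full-data efficiency. Restricting the final estimator to unweighted least squares costs nothing at first order in the regimes of Corollaries 1 and 2(b).

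The construction establishes attainability and is not meant as a practical algorithm. It has large constants, uses low-order digits of the responses, and needs to know $n$. Unknown design covariance, repeated passes and budgets below a large constant multiple of $d$ are not settled here.
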